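\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bx}{{\bf x}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Acal}{\mathcal{A}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\He}{He}

\title{The optimal loss of the noise predictor $\epsilon_\theta({\bf x}_t,t)$
does not determine the data distribution:\\ a counterexample to the MMSE conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal noise predictor of a denoising diffusion probabilistic model (DDPM) is a posterior mean of the forward-process noise. Its loss, as a function of the noise level, is a curve attached to the data distribution. The MMSE conjecture of Guo, Wu, Shamai and Verd\'u asserts that on the real line this curve determines the distribution up to translation and reflection. In this paper, the conjecture is disproved. In every dimension, and arbitrarily close to any finite data set, we construct a continuum of pairwise non-congruent distributions, with finite moments of all orders, whose optimal losses are exactly equal at every noise level. We also show that light tails restore much of the rigidity. Among sub-Gaussian laws on the line, the curve determines the modulus of the characteristic function, and it identifies every symmetric law and every finitely supported law.
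\end{abstract}

\section{Introduction}

A denoising diffusion probabilistic model \cite{Ho} is trained by regressing the forward-process noise $\epsilon_t$ on the noisy sample $\Bx_t$. Yun \cite{Yun} writes the minimizer of this regression as a posterior average and recovers Tweedie's formula from it:
\begin{equation}\label{predictor}
\epsilon_\theta(\Bx_t,t)=\E[\epsilon_t\mid \Bx_t]
=-\sqrt{1-\bar\alpha_t}\,\nabla_{\Bx_t}\log q(\Bx_t).
\end{equation}
The minimum value of the regression is one number for each noise level. The resulting curve contains the entropy of the data \cite{GSV,KBV}, its information dimension \cite{WV}, and the path-space discretization error of the sampler \cite{RP,AB}. It is natural to ask whether it contains the whole data distribution. In one dimension, Guo, Wu, Shamai and Verd\'u \cite{GWSV} conjectured that it does. Ledoux \cite{Led} expressed the derivatives of the curve at zero signal-to-noise ratio through cumulants, and proved uniqueness under conditions on the cumulants. Mansanarez, Poly and Swan \cite{MPS} refined these conditions and covered, in particular, the uniform and Rademacher laws. We know of no earlier proof or counterexample for the general statement.

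Here we show that the conjecture is false, and that it fails on a dense set of distributions in every dimension. We then prove it, within the sub-Gaussian class, for all symmetric laws and all finitely supported laws.

We first fix the notation. Let $\Bx_0$ have law $\mu$ on $\R^d$, with finite second moment, and let
$$\Bx_t=\sqrt{\bar\alpha_t}\,\Bx_0+\sqrt{1-\bar\alpha_t}\,\epsilon_t,
\qquad s=\frac{\bar\alpha_t}{1-\bar\alpha_t}\in(0,\infty).$$
Throughout, $\epsilon_t$ and $\epsilon$ are standard Gaussian and independent of the data. By \eqref{predictor}, the optimal loss is
$$\Lcal_\mu(s)=\E|\epsilon_t-\epsilon_\theta(\Bx_t,t)|^2=s\mmse_\mu(s),$$
where $\mmse_\mu(s)=\E\big|\Bx_0-\E[\Bx_0\mid\sqrt s\,\Bx_0+\epsilon]\big|^2$. Two laws are \emph{congruent} if an isometry of $\R^d$ carries one to the other. Congruent laws have the same loss. The MMSE conjecture is the converse for $d=1$: if two centered random variables $X,Y$ have the same $\mmse(s)$ for all $s$, then $Y$ has the law of $X$ or of $-X$.

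We will work with the mutual information on a logarithmic scale,
$$I_\mu(u)=h(\sqrt s\,\Bx_0+\epsilon)-h(\epsilon),\qquad s=e^u,$$
where $h$ is the differential entropy. The I-MMSE identity \cite{GSV} states that
\begin{equation}\label{immse}
I_\mu(u)=\frac12\int_0^{e^u}\mmse_\mu(s)\,ds .
\end{equation}
Thus $\Lcal_\mu\equiv\Lcal_{\mu'}$ if and only if $I_\mu\equiv I_{\mu'}$.

\begin{thm}\label{main}
Let $d\ge1$, let $P$ be a finitely supported law on $\R^d$, and let $\delta>0$. There is a family of continuum many pairwise non-congruent discrete laws on $\R^d$, each within total variation distance $\delta$ of $P$, with the following properties. All their moments are finite and are the same throughout the family, and any two members $\mu,\mu'$ satisfy
$$\Lcal_\mu(s)=\Lcal_{\mu'}(s)\qquad\mbox{for all } s>0 .$$
\end{thm}

Section 2 contains the proof. If a law consists of distant clusters, then exchanging two clusters of equal mass changes its curve very little. The difficulty is to remove the remaining error exactly. This error is analytic in a thin strip around the $u$-axis, so its Fourier transform decays exponentially. On the other hand, a very light atom placed between two heavy ones produces the frequency $k$ with amplitude at least $e^{-O(\sqrt{|k|})}$. The error can therefore be cancelled by new distant clusters of very small total mass. These create a much smaller error in a thinner strip, and we iterate, in the spirit of the Nash--Moser method.

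The laws in Theorem \ref{main} are not determined by their moments. The next theorem shows that the situation is different for light tails. We call $X$ \emph{sub-Gaussian} if $\E e^{cX^2}<\infty$ for some $c>0$.

\begin{thm}\label{rigid}
Let $X$ and $Y$ be centered sub-Gaussian real random variables with the same optimal loss for all $s>0$. Then
$$|\E e^{i\xi X}|=|\E e^{i\xi Y}|\qquad\mbox{for all }\xi\in\R .$$
If, moreover, $X$ is symmetric or takes finitely many values, then $Y$ has the law of $X$ or of $-X$.
\end{thm}

This is proved in Section 3. Like \cite{Led,MPS}, we start from the expansion at $s=0$. We then continue its Borel transform around the complex zeros of the moment generating function. We do not settle uniqueness for the remaining sub-Gaussian laws on the line, or for sub-Gaussian laws when $d\ge2$.

Smoothness of the data, in contrast with light tails, is of no help.

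\begin{cor}\label{cor}
The MMSE conjecture is false. Moreover, for every $d\ge1$, every law on $\R^d$ is a weak limit of laws that have a smooth positive density and finite moments of all orders, and that share their optimal loss with continuum many non-congruent laws of the same kind.
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor}]
For the first claim, take $d=1$ in Theorem \ref{main} and subtract the common mean. For the second, let $\mu$ run through the family of Theorem \ref{main} and put $\mu_\sigma=\mu*\mathcal N({\bf 0},\sigma^2\mathbb I)$. Then
$$I_{\mu_\sigma}(\log s)=I_\mu\Big(\log\frac{s}{1+s\sigma^2}\Big)+\frac d2\log(1+s\sigma^2),$$
so all the $\mu_\sigma$ have the same loss. They are pairwise non-congruent, because Gaussian convolution is injective and commutes with isometries. Finitely supported laws $P$ are weakly dense, and $\delta,\sigma>0$ are arbitrary.
\end{proof}

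\section{Proof of Theorem \ref{main}}

Fix an integer $r\ge10^6$, which will be the number of matched moments. The constants $C,c>0$ and those in $O(\cdot)$ depend only on $d$ and $r$. We write $\gamma$ for the standard Gaussian density and $\hat f(z)=\int f(u)e^{-izu}du$. We identify $\R$ with the first coordinate axis. A law on this axis has the same $I_\mu$ in $\R$ as in $\R^d$. Dilating $\mu$ by $e^{v/2}$ turns $I_\mu(u)$ into $I_\mu(u+v)$. For finitely supported $\mu$, the function $I_\mu$ increases from $0$ to the Shannon entropy of $\mu$.

We begin with two elementary lemmas.

\begin{lem}\label{analytic}
Let $L\ge1$, and let $\mu=\sum_jw_j\delta_{x_j}$ have all masses $w_j\ge e^{-L}$. Then $I_\mu$ extends holomorphically to $|\Im u|\le1/(4L)$, and $|I_\mu|\le CL$ there.
\end{lem}

\begin{proof}
Put $\Delta(x)=\min_j|x-x_j|^2$ and
$$p(x)=\Big(\frac s{2\pi}\Big)^{d/2}\sum_jw_je^{-s|x-x_j|^2/2},\qquad
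W(x)=\sum_jw_je^{-s(|x-x_j|^2-\Delta(x))/2}.$$
For $s>0$ we have
$$I_\mu(u)=\int p(x)\Big(\frac s2\Delta(x)-\log W(x)\Big)dx-\frac d2 .$$
Now let $|\arg s|\le1/(4L)$. One term of $W$ is real and at least $e^{-L}$. A term whose exponent has real part at least $-L-2$ has argument at most $(L+2)\tan(1/(4L))<\pi/2$ in absolute value. The other terms have total modulus at most $e^{-L-2}$. Hence $\Re W\ge e^{-L}/2$ and $|W|\le1$, so $\log W$ is holomorphic in $s$ and is $O(L)$. Since $\Delta(x)\le|x-x_j|^2$ for each $j$, the integral converges locally uniformly and is $O(L)$.
\end{proof}

\begin{lem}\label{glue}
Let $\mu=\sum_{j=0}^Nm_jQ_j(\cdot-x_j)$ and $\mu'=\sum_{j=0}^Nm_jQ'_j(\cdot-x_j)$, where $(m_j)$ is a probability vector with entropy $H$, and $Q_j,Q_j'$ are laws supported in $\{|x|\le\rho\}$.
\begin{enumerate}
\item[(a)] If, for each $j$, the laws $Q_j,Q_j'$ have the same moments of order less than $r$, and if $\rho\sqrt s\le1$, then
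$$|I_\mu(u)-I_{\mu'}(u)|\le C\log(N+2)\,(\rho\sqrt s)^r .$$
\item[(b)] If the points $x_j$ are at mutual distance at least $D\ge4\rho$, then
$$\Big|I_\mu(u)-H-\sum_jm_jI_{Q_j}(u)\Big|\le C\log(N+2)\,e^{-sD^2/128}.$$
\item[(c)] Any two laws $\nu,\nu'$ with the same finite support and all masses at least $e^{-L}$, where $L\ge1$, satisfy $|I_\nu-I_{\nu'}|\le CL\sum_x|\nu(x)-\nu'(x)|$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $p,p'$ be the densities of $\sqrt s\,\Bx_0+\epsilon$ under $\mu,\mu'$, and let $p_\theta=(1-\theta)p+\theta p'$. Then
\begin{equation}\label{interp}
I_\mu-I_{\mu'}=\int_0^1\!\!\int(p'-p)\log p_\theta\,dx\,d\theta .
\end{equation}
For (a), put $y=x-\sqrt s\,x_j$. By Taylor's formula, the $j$th cluster contributes at most $Cm_j(\rho\sqrt s)^re^{-|y|^2/4}$ to $|p'-p|$. Bounding $p_\theta\le1$ from below by its $j$th cluster gives $|\log p_\theta|\le\log(1/m_j)+C(1+|y|^2)$. We integrate, sum over $j$, and use $H\le\log(N+1)$. Part (c) follows from \eqref{interp} in the same way.

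For (b), the chain rule shows that the left side is the conditional entropy of the cluster index given $\sqrt s\,\Bx_0+\epsilon$. Choosing the nearest $\sqrt s\,x_j$ recovers the index unless $|\epsilon|\ge\sqrt sD/4$, which has probability at most $Ce^{-sD^2/64}$. By Fano's inequality, an error probability $\pi$ gives conditional entropy at most $2\sqrt\pi+\pi\log(N+1)$.
\end{proof}

Next we define the clusters used for the corrections. Let $\nu_0$ be uniform on $\{\pm1,\dots,\pm r\}$. By Lagrange interpolation, there is a signed measure $\nu_1$ on the same set with the same moments as $\delta_0$ of orders $0,\dots,r-1$. For $w=e^{-\lambda}$ put
$$P_\lambda=\frac{\nu_0+w\delta_0}{1+w},\qquad
P'_\lambda=\frac{\nu_0+w\nu_1}{1+w},\qquad
K_\lambda=I_{P_\lambda}-I_{P'_\lambda}.$$
We have $(1+w)K_\lambda(+\infty)=w\lambda+O(w)$ for large $\lambda$. Fix $\lambda_*$ so that $w|\nu_1|\le\nu_0/2$, $w\le1/(4r)$ and $K_\lambda(+\infty)>0$ for all $\lambda\ge\lambda_*$. For such $\lambda$, both measures are laws with all masses at least $w/2$, and they have the same moments of order less than $r$. By Lemma \ref{glue}, using (a) with $N=0$ and (b) with $\rho=0$, we have uniformly in $\lambda\ge\lambda_*$
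\begin{equation}\label{Kdecay}
|K_\lambda|\le C,\qquad
|K_\lambda(u)-K_\lambda(+\infty){\bf 1}_{u>0}|\le Ce^{-r|u|/2}.
\end{equation}
The \emph{curve} of a finite complex measure $\pi$ on $[\lambda_*,\infty)\times\R$ is the function
$$u\mapsto\int K_\lambda(u+v)\,d\pi(\lambda,v).$$
Put $\beta=r/50$. The following lemma is the main point of the proof.

\begin{lem}\label{packet}
For every $\delta\in(0,1)$ there are a constant $C_\delta$ and measures $\pi_k$, $k\in\mathbb Z$, with curves $B_k$, such that
\begin{enumerate}
\item[(i)] $\lambda\le3\sqrt{|k|}+C_\delta$ on the support of $\pi_k$, and $\int e^{\beta|v|}d|\pi_k|\le C_\delta e^{6\sqrt{|k|}}$;
\item[(ii)] $\int|B_k(u)|e^{\beta|u|}du\le C$, with $C$ independent of $\delta$;
\item[(iii)] $|\hat B_k(k+\zeta)-1|\le\delta$ whenever $|\Re\zeta|\le1/\delta$ and $|\Im\zeta|\le\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
We work in dimension one. Let $\Lambda$ be large, let $\xi\in\{0,\Lambda\}$, and put
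$$g(x)=\exp\Big(i\xi(x-\Lambda)-\frac{(x-\Lambda)^2}2\Big).$$

\emph{Step 1: a formula for $K_\lambda$.} Let $p_l(x)=\sum_j\nu_l(j)\gamma(x-\sqrt s\,j)$ for $l=0,1$. With $y=\sqrt s\,\epsilon$, define
$$Z=\frac{p_0(\epsilon)}{\gamma(\epsilon)}=\frac1r\sum_{j=1}^re^{-sj^2/2}\cosh(jy),
\qquad R=-\log Z .$$
Note that $\E Z=1$. The function $\Omega(x)=(1+e^x)\log(1+e^x)-xe^x$ satisfies
$$0\le\Omega(x)\le2+x_+,\qquad \Omega'(x)-\Omega''(x)=\frac1{1+e^{-x}} .$$
We have
$$-(1+w)K_\lambda=\int(p_0+w\gamma)\log(p_0+w\gamma)-\int(p_0+wp_1)\log(p_0+wp_1).$$
The first integrand equals $w\gamma\,\Omega(\lambda+\log(p_0/\gamma))+p_0\log p_0+w\gamma\log(w\gamma)$. Dividing by $w$, we obtain
\begin{equation}\label{Kformula}
-(1+e^\lambda)K_\lambda=\E\,\Omega(\lambda-R)-\lambda+b_0
-\frac1w\int(p_0+wp_1)\log\Big(1+\frac{wp_1}{p_0}\Big),
\end{equation}
where $b_0=\int\gamma\log\gamma-\int p_1\log p_0$. The number $b_0$ does not depend on $\lambda$. It is $O(1)$, being the $\nu_1$-average of the relative entropies of $\gamma(\cdot-\sqrt s\,j)$ with respect to $p_0$, which lie in $[0,\log 2r]$. Since $|p_1|\le Cp_0$, the last term of \eqref{Kformula} is a polynomial in $w$ of degree at most $9$ with bounded coefficients, plus $O(w^{10})$. These bounds are uniform in $u$.

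\emph{Step 2: averaging over $\lambda$.} Define
$$\psi_0(\lambda)=\frac{g(\lambda-i\pi)-g(\lambda+i\pi)}{2\pi i},\qquad \psi=-\psi_0'-\psi_0'' .$$
The residue theorem for $g(z)/(1-e^{x-z})$ in the strip $|\Im z|\le\pi$ gives, for real $x$,
$$\int_\R\psi(\lambda)\Omega(\lambda-x)\,d\lambda
=\int_\R\frac{\psi_0(\lambda)}{1+e^{x-\lambda}}\,d\lambda=g(x).$$
Shifting contours also gives $\int\psi_0(\lambda)e^{-j\lambda}d\lambda=0$ for every integer $j$. Hence $\psi$ is orthogonal to $\lambda$ and to all polynomials in $w$. Furthermore,
$$|\psi(\lambda)|\le C(\Lambda+|\lambda-\Lambda|)^2e^{\pi\Lambda}e^{-(\lambda-\Lambda)^2/2}.$$
Integrate \eqref{Kformula} against $\psi$ over $[\Lambda/2,2\Lambda]$. The remainder $O(w^{10})$ contributes $O(e^{-\Lambda})$. In the other terms we may extend the integral to $\R$ with error $O(e^{-\Lambda})$, because $\E\,\Omega(\lambda-R)\le3+|\lambda|$. Thus, uniformly in $u$,
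$$A_0(u):=-\int_{\Lambda/2}^{2\Lambda}\psi(\lambda)(1+e^\lambda)K_\lambda(u)\,d\lambda
=\E\,g(R)+O(e^{-\Lambda}).$$

Let $Z_1=r^{-1}e^{-s/2}\cosh y$ and $R_1=-\log Z_1\ge R$. Since $e^{-sj^2/2}\cosh(jy)\le(2rZ_1)^j$, we have $Z\le Z_1+CZ_1^2$ when $Z_1\le1$. If $R_1\ge\Lambda/2$, it follows that $R_1-R\le Ce^{-\Lambda/2}$, and $g$ is $(\Lambda+1)$-Lipschitz. If $R_1<\Lambda/2$, both $|g(R)|$ and $|g(R_1)|$ are at most $e^{-\Lambda^2/8}$. Therefore $A_0=F+O(e^{-\Lambda/3})$, where
\begin{equation}\label{Fdef}
F(u)=\E\,g(R_1)=\E\exp\Big(i\xi(\theta-\log\cosh y)-\frac{(\theta-\log\cosh y)^2}2\Big),
\end{equation}
with $s_0=e^{u_0}=2(\Lambda-\log r)$ and $\theta=(s-s_0)/2$. From $0\le\log\cosh y\le|y|$ we get
\begin{equation}\label{Ftail}
|F|\le e^{-\theta^2/2}\quad(\theta\le0),\qquad |F|\le2e^{-\theta^2/(8s)}\quad(s\ge1).
\end{equation}
In particular $F=O(e^{-\Lambda/3})$ outside $J=\{u:s_0/2\le s\le20s_0\}$, and $A_0(+\infty)=O(e^{-\Lambda/3})$. Put
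$$A=A_0-\frac{A_0(+\infty)}{K_{\lambda_*}(+\infty)}K_{\lambda_*}.$$
For large $\Lambda$, this is the curve of a measure of total variation at most $e^{5\Lambda}$, supported on $\{\lambda\le2\Lambda,\ v=0\}$. We have $A=F+O(e^{-\Lambda/3})$, and $|A|\le Ce^{5\Lambda-r|u|/2}$ by \eqref{Kdecay}. Outside $J$, the geometric mean of these two bounds with weights $19/20$ and $1/20$ gives $|A|\le Ce^{-\Lambda/15-r|u|/40}$. Since $\beta<r/40$,
\begin{equation}\label{AF}
\int|A-F{\bf 1}_J|\,e^{\beta|u-u_0|}du=O(e^{-\Lambda/20}).
\end{equation}

\emph{Step 3: high frequencies.} Take $\xi=\Lambda$. The substitution $x=\log\cosh y$ in \eqref{Fdef} gives
$$F=\frac{2e^{i\Lambda\theta}}{\sqrt{2\pi s}}\int_0^\infty
\frac{\exp\big(-i\Lambda x-(\theta-x)^2/2-y(x)^2/(2s)\big)}{\sqrt{1-e^{-2x}}}\,dx,$$
where $y(x)=x+\log(1+\sqrt{1-e^{-2x}})$ is holomorphic for $\Re x>0$. Let $u\in J$. Move the path to the segment $[0,1-i]$ followed by the horizontal ray from $1-i$. On the new path $|\Im y(x)|\le3$, so the ray contributes $O(e^{-\Lambda})$. On the segment substitute $x=(1-i)x'/\Lambda$. Its contribution is $\Lambda^{-1/2}G_\Lambda(\theta)$, where $|G_\Lambda(\theta)|\le Ce^{-\theta^2/4}$. By dominated convergence, for fixed $\theta$,
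$$\lim_{\Lambda\to\infty}G_\Lambda(\theta)
=e^{-\theta^2/2}\sqrt{\frac{1-i}2}\int_0^\infty\frac{e^{-(1+i)x'}}{\sqrt{x'}}\,dx'
=\sqrt{\frac\pi{2i}}\,e^{-\theta^2/2}.$$
Let $\tau=\Lambda s_0/2$. We have $u-u_0=\log(1+2\theta/s_0)$ and $du=2\,d\theta/s$, and $\Lambda\theta-\tau(u-u_0)\to\theta^2/2$ for fixed $\theta$. It follows that $\Lambda^2\int_J|F|\,du\le C$ and
$$\Lambda^2\int_JF(u)e^{-i(\tau+\zeta)(u-u_0)}du\longrightarrow
c_1:=\frac1{\sqrt{2i}}\int_\R e^{-(1-i)\theta^2/2}d\theta\ne0,$$
locally uniformly in $\zeta\in\mathbb C$.

For a large positive integer $k$, choose $\Lambda$ with $\tau=k$, so that $\Lambda=\sqrt k+O(1)$, and set $B_k(u)=c_1^{-1}\Lambda^2A(u+u_0)$. By \eqref{AF}, properties (ii) and (iii) hold for $k\ge k_0(\delta)$. Property (i) holds because $\int e^{\beta|v|}d|\pi_k|\le C\Lambda^{2+\beta}e^{5\Lambda}$. For $k\le-k_0(\delta)$ take complex conjugates.

\emph{Step 4: low frequencies.} Take $\xi=0$, so that $F\ge0$. Restricting to $|\theta|\le1$ and $|y|\le1$ shows that $\int_JF\,du\ge c\Lambda^{-3/2}$. By \eqref{Ftail}, the part of $J$ where $|\theta|\ge\Lambda^{2/3}$ contributes $O(e^{-c\Lambda^{1/3}})$. Put $B(u)=A(u+u_0)/\int_JF$. By \eqref{AF}, as $\Lambda\to\infty$ we have $\int|B|e^{\beta|u|}du\to1$, and $\hat B\to1$ uniformly on bounded subsets of $\{|\Im z|\le\beta\}$. One sufficiently large $\Lambda$, depending on $\delta$, therefore serves for all $|k|<k_0(\delta)$.
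\end{proof}

We now set up the iteration. Let $a=750$ and $b=10^6$. For $0\le U\le L$, a set $\Fcal$ of at most $L$ finitely supported laws on $\R^d$ has \emph{type} $(r,L,U)$ if the following conditions hold.
\begin{itemize}
\item The laws agree off the first axis and have the same moments of order less than $r$.
\item Each law is supported in $\{|x|\le e^{U/2}\}$. Its atoms have mass at least $e^{-L}$ and are at mutual distance at least $e^{-U/2}$.
\item $\sup_u|I_\mu(u)-I_{\mu'}(u)|\le e^{-aL}$ for all $\mu,\mu'\in\Fcal$.
\end{itemize}
In the next two lemmas, $\Fcal$ has type $(r,L,U)$, and $L\ge L_*(r)$ for a sufficiently large threshold $L_*(r)$, which also depends on $d$. We write
$$\eta=e^{-2abL},\qquad V=U+\frac{100abL}r,\qquad\mbox{so that}\quad e^{-\beta(V-U)}=\eta .$$

\begin{lem}\label{correct}
For $\mu,\mu'\in\Fcal$ there are $O(L^3)$ real triples $(c_j,\lambda_j,v_j)$ with $\sum_j|c_j|\le e^{-4L}$, $\lambda_*\le\lambda_j\le bL/2$ and $|v_j|\le V$, such that
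$$\sup_u\Big|I_\mu(u)-I_{\mu'}(u)-\sum_jc_jK_{\lambda_j}(u+v_j)\Big|\le\eta .$$
\end{lem}

\begin{proof}
Let $f=I_\mu-I_{\mu'}-c_*K_{\lambda_*}$, where $c_*=O(e^{-aL})$ is chosen so that $f(+\infty)=0$. On the real line $|f|\le Ce^{-aL}$. As in \eqref{Kdecay}, Lemma \ref{glue} also gives $|f(u)|\le CLe^{-r(|u|-U)_+/2}$. Hence
$$|f(u)|\le CL\,e^{-aL/2}e^{-r(|u|-U)_+/4}.$$
By Lemma \ref{analytic}, $|f|\le CL$ on $|\Im u|\le1/(4L)$. Apply the two-constants theorem in the half-discs of radius $1/(4L)$ centered at a real point $u$. Seen from $u+iy$ with $|y|\le1/(8L)$, the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac12>\frac25$. Therefore
$$|f(u+iy)|\le CL\,e^{-150L}e^{-r(|u|-U)_+/10}\qquad(|y|\le1/(8L)).$$
Shifting the contour in the Fourier integral gives
\begin{equation}\label{fhat}
|\hat f(z)|\le CL^2e^{-150L}e^{U|\Im z|}e^{-|\Re z|/(8L)}\qquad(|\Im z|\le\beta).
\end{equation}

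Let $\chi_k(z)=\pi^{-1/2}\int_{k-1/2}^{k+1/2}e^{-(z-x)^2}dx$. Then $\sum_k\chi_k=1$, and $|\chi_k(z)|\le Ce^{-(\Re z-k)^2/2}$ on the strip $|\Im z|\le\beta$. By (ii) and (iii) of Lemma \ref{packet}, we can fix $\delta=\delta(r)$ so small that the holomorphic function $S=\sum_k\chi_k\hat B_k$ satisfies $|S-1|\le1/2$ on this strip. Define $\kappa_k$ by $\hat\kappa_k=\chi_k\hat f/S$. Inverting along $\Im z=0$ or $\Im z=\pm\beta$, we get from \eqref{fhat}
$$|\kappa_k(v)|\le CL^2e^{-150L}e^{-|k|/(8L)}e^{-\beta(|v|-U)_+}.$$
The series $\sum_k\kappa_k*B_k$ converges uniformly and in $L^1$, and its Fourier transform is $\hat f$. So it equals $f$.

The function $\kappa_k*B_k$ is the curve of the image $\Pi_k$ of $\kappa_k(v')\,dv'\,d\pi_k(\lambda,v)$ under the map $(v',\lambda,v)\mapsto(\lambda,v-v')$. By (i), the total variation of $\Pi_k$ is at most
$$M_k=CL^3e^{-150L}e^{6\sqrt{|k|}-|k|/(8L)}\le CL^3e^{-6L}e^{-|k|/(16L)},$$
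where we used $6\sqrt{|k|}-|k|/(16L)\le144L$. In the same way, its variation on $\{|v|>V\}$ is at most $M_ke^{-\beta(V-U)}=M_k\eta$. Thus $\sum_kM_k\le e^{-5L}$. Discard the terms with $|k|>32abL^2$ and the parts with $|v|>V$. This changes the curve by $O(e^{-5L}\eta)$. On what remains,
$$\lambda\le3\sqrt{32ab}\,L+C\le bL/2 .$$
Taking real parts and restoring $c_*K_{\lambda_*}$, we obtain a real measure $\Pi$ on $[\lambda_*,bL/2]\times[-V,V]$, of total variation at most $e^{-4L}$, whose curve is within $\eta/2$ of $I_\mu-I_{\mu'}$.

It remains to discretize $\Pi$. By \eqref{Kdecay}, outside a common interval of length $O(L)$, all the functions $K_\lambda(\cdot+v)$ involved are within $\eta$ of their limits. Divide this interval into $O(L^2)$ pieces of length at most $1/(8bL)$. By Lemma \ref{analytic} with $bL$ in place of $L$, on each piece these functions are within $\eta$ of their Taylor polynomials of degree $O(L)$. So they are uniformly within $\eta$ of elements of one vector space of dimension $O(L^3)$. By Carath\'eodory's theorem, the $\Pi$-integral of these elements is a linear combination of $O(L^3)$ of them, with $\sum|c_j|\le e^{-4L}$. This adds an error of at most $2e^{-4L}\eta$.
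\end{proof}

\begin{lem}\label{step}
There are a number $m\in(0,e^{-L}]$ and a set of type
$$\big(r+1,\ bL,\ U+105abL/r\big)$$
consisting of two distinct descendants of each $\mu\in\Fcal$. Each descendant of $\mu$ is the sum of $(1-m)\mu$ and a positive measure of mass $m$ on the first axis, supported in $\{|x|>e^{U/2}\}$.
\end{lem}

\begin{proof}
Fix $\mu_*\in\Fcal$, and apply Lemma \ref{correct} to $I_\mu-I_{\mu_*}$ for every $\mu\in\Fcal$. Put
$$\rho=re^{V/2},\qquad D=\rho L\eta^{-1/r}.$$
The descendants first take the form $\sum_{j=0}^Nm_jQ_j(\cdot-jD)$, with the same masses $m_j$ for all of them. We call $j$ a slot. The number $N$ of slots other than $0$ is determined by the list below, and $m=Ne^{-2L}$.
\begin{itemize}
\item Slot $0$ has mass $1-m$. A descendant of $\mu$ has $Q_0=\mu$.
\item Each term $c_jK_{\lambda_j}(\cdot+v_j)$ in the expansion for each $\mu$ receives two slots, with masses $e^{-2L}-(1-m)c_j/2$ and $e^{-2L}+(1-m)c_j/2$. The descendants of this $\mu$ fill them with the dilates of $P_{\lambda_j}$ and $P'_{\lambda_j}$ by $e^{v_j/2}$, in this order. All other descendants use the opposite order.
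\item Two slots, each of mass $e^{-2L}$, hold $P_{\lambda_*}$ and $P'_{\lambda_*}$. The two descendants of each law use the two possible orders.
\item Finally, $r+1$ consecutive slots, each of mass $e^{-2L}$, hold $\delta_0$.
\end{itemize}
We have $N=O(L^4)$, so $m\le e^{-L}$. All the $Q_j$ are supported in $\{|x|\le\rho\}$, and their moments of order less than $r$ depend only on the slot.

If $\rho\sqrt s\le\eta^{1/r}$, Lemma \ref{glue}(a) shows that the values of $I$ for any two descendants differ by $O(L\eta)$. Otherwise $sD^2\ge L^2$, and Lemma \ref{glue}(b) shows that $I=H+\sum_jm_jI_{Q_j}+O(\eta)$. For a descendant of $\mu$, the sum $\sum_jm_jI_{Q_j}$ is a function common to all descendants plus
$$(1-m)\Big(I_\mu-\sum_jc_jK_{\lambda_j}(\cdot+v_j)\Big)=(1-m)I_{\mu_*}+O(\eta),$$
where the sum is the expansion for $\mu$. So the differences are $O(L\eta)$ for all $u$.

We now match one more moment. The descendants agree off the axis, so the only moment of order $r$ that can differ is that of $x_1^r$. Since the lower moments agree slot by slot, the difference between any two descendants is at most $2\rho^r$. To change this moment by $\Delta$, with $|\Delta|\le2\rho^r$, add
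$$(-1)^{r-j}\binom rj\frac{\Delta}{r!\,D^r},\qquad j=0,\dots,r,$$
to the masses of the last $r+1$ slots. This preserves the total mass and the lower moments. We make all descendants agree with one of them in this way. The changes of mass are $O(\eta)$, and all atoms have mass at least $e^{-2L-bL/2}/4\ge e^{-bL}$. By Lemma \ref{glue}(c), the functions $I$ still differ by $O(L\eta)\le e^{-abL}$.

Let $U'=U+105abL/r$. Then $U'\le bL$, because $r\ge10^6$. Distinct atoms are at distance at least $e^{-V/2}\ge e^{-U'/2}$. The supports lie in the ball of radius $(N+1)D$, and
$$2\log\big((N+1)D\big)=U+104abL/r+O(\log L)\le U'.$$
Finally, there are at most $2L\le bL$ descendants.
\end{proof}

We can now finish the proof. Let $r_0=10^6$. The set $\Fcal_0=\{P\}$ has type $(r_0,L_0,U_0)$ for some $U_0$ and all large $L_0$. Choose $L_0\ge L_*(r_0)$ with $2e^{-L_0}\le\delta$, and put $L_n=b^nL_0$. Given $\Fcal_n$ of type $(r_n,L_n,U_n)$, Lemma \ref{step} gives $\Fcal_{n+1}$ and a mass $m_n\le e^{-L_n}$. We take $r_{n+1}=r_n+1$ if $L_{n+1}\ge L_*(r_n+1)$, and $r_{n+1}=r_n$ otherwise. Then the lemma applies again, and $r_n\to\infty$. Since
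$$\frac{U_{n+1}}{L_{n+1}}=\frac1b\,\frac{U_n}{L_n}+\frac{105a}{r_n},$$
we have $U_{n+1}/L_n\to0$. Consequently
\begin{equation}\label{moments}
\sum_nm_ne^{kU_{n+1}/2}<\infty\qquad\mbox{for every }k .
\end{equation}

Each infinite line of descent $\mu_n\in\Fcal_n$ converges in total variation to a discrete law $\mu$, at distance at most $\sum m_n\le\delta$ from $P$. By \eqref{moments}, all moments converge and are finite. They do not depend on the line of descent, since $r_n\to\infty$. Write $\mu=(1-\theta_n)\mu_n+\theta_n\sigma_n$ with a law $\sigma_n$ and $1-\theta_n=\prod_{j\ge n}(1-m_j)$. The chain rule gives
$$0\le I_\mu-(1-\theta_n)I_{\mu_n}-\theta_nI_{\sigma_n}\le2\sqrt{\theta_n}.$$
By \eqref{immse}, every law $\nu$ satisfies $I_\nu\le\frac s2\int|x|^2d\nu$. Thus $\theta_nI_{\mu_n}\to0$, and $\theta_nI_{\sigma_n}\to0$ by \eqref{moments}. Hence $I_{\mu_n}(u)\to I_\mu(u)$ for each $u$. Within $\Fcal_n$ these functions differ by at most $e^{-aL_n}$, so all the limit laws have the same $I_\mu$, and therefore the same loss.

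The restriction of $\mu$ to $\{|x|\le e^{U_n/2}\}$ is $(1-\theta_n)\mu_n$. So the continuum many lines of descent have distinct limits. Each limit has infinitely many atoms on the first axis and finitely many off it. An isometry between two limits therefore preserves this axis. It also fixes the common mean, so it acts on the axis in one of two ways. As all the limits agree off the axis, a congruence class contains at most two of them. Keeping one from each class proves Theorem \ref{main}. \qed

\section{Proof of Theorem \ref{rigid}}

Let $X_1,\dots,X_4$ denote $X,-X,Y,-Y$, with laws $\mu_j$, and let $(e_1,\dots,e_4)=(1,1,-1,-1)$. Define
$$Z_j(y,s)=\E\,e^{yX_j-sX_j^2/2},\qquad M_j(y)=Z_j(y,0).$$
These functions are holomorphic for $y\in\mathbb C$ and small $|s|$, and $|M_j(y)|\le Ce^{C|y|^2}$. In this section constants may depend on $X$ and $Y$. The variable $\sqrt sX_j+\epsilon$ has density $\gamma(x)Z_j(\sqrt s\,x,s)$. Hence
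\begin{align}
I_{\mu_j}(\log s)&=\frac s2\,\E X_j^2-\E\big[(Z_j\log Z_j)(\sqrt s\,\epsilon,s)\big],\label{IZ}\\
\mmse_{\mu_j}(s)&=\E X_j^2-\E\Big[\frac{(\partial_yZ_j)^2}{Z_j}(\sqrt s\,\epsilon,s)\Big].\label{mZ}
\end{align}
Letting $s\to0$ shows that $X$ and $Y$ have the same variance, which we may assume is positive.

In \eqref{IZ}, the region where $|\sqrt s\,\epsilon|$ exceeds a fixed positive number contributes $O(e^{-c/s})$ as $s\to0$, because $|Z_j\log Z_j|\le1+M_j^2$ for real $y$ and $s\ge0$. So the asymptotic expansion at $s=0$ is obtained by integrating the Taylor series at $(0,0)$ term by term. The same holds for \eqref{mZ} when $X_j$ is bounded. These expansions may diverge, and we use them through a Borel transform.

\begin{lem}\label{borel}
Let $\Phi(y,s)=\sum_n\Phi_n(y)s^n$ be holomorphic near $(0,0)$ and even in $y$. Suppose that $\E\,\Phi(\sqrt s\,\epsilon,s)=0$ as a formal power series. Let $\Gamma$ be a piecewise smooth path from $0$ to $0$ such that $\Phi$ continues analytically along $\Gamma\times\{0\}$. Then the continuation of $\Phi_0$ vanishes at the end of $\Gamma$, and
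$$\Theta(s)=\int_\Gamma\Phi(y,s)e^{-y^2/(2s)}dy$$
has a removable singularity at $s=0$.
\end{lem}

\begin{proof}
Let $Tf(y)=y\int_0^yf$. For even monomials $f$ we have $\E\,(Tf)(\sqrt s\,\epsilon)=s\,\E f(\sqrt s\,\epsilon)$. Since the even Gaussian moments are nonzero, the hypothesis says that
$$G=\sum_{n\ge0}T^n\Phi_n$$
vanishes as a formal series in $y$. On a finite chain of small discs covering $\Gamma$, Cauchy's estimates give $|\Phi_n|\le C^{n+1}$. The $n$-fold integration along the path then gives $|T^n\Phi_n|\le C_1^{n+1}/n!$. So the series converges uniformly on these discs and continues $G$ analytically. Therefore $G=0$ along all of $\Gamma$.

At the endpoint $y=0$ the terms with $n\ge1$ vanish, which proves the first claim. For the second, let $E_k(y)=(-y^2/2)^k/k!$. Since $E_{k+1}'=-yE_k$ and $E_{k+1}(0)=0$, integration by parts gives $\int_\Gamma(Tf)E_k=\int_\Gamma fE_{k+1}$. Thus, for all $k\ge0$,
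$$0=\int_\Gamma GE_k\,dy=\sum_{n\ge0}\int_\Gamma\Phi_nE_{n+k}\,dy .$$
The right side is the coefficient of $s^{-k}$ in the Laurent series of $\Theta$.
\end{proof}

\emph{Step 1: the modulus of the characteristic function.} By \eqref{IZ}, the lemma applies to $\Phi=\sum_je_jZ_j\log Z_j$ and any loop $\Gamma$ at $0$ that avoids the zeros of the $M_j$. Since $M_j(0)=1$, the final value of $\Phi_0$ is $\sum_je_j\int_\Gamma M_j'/M_j$. This vanishes for every such loop. By the argument principle, $M_1M_2$ and $M_3M_4$ have the same zeros with the same multiplicities. Both are even entire functions of order at most two, equal to $1$ at the origin. By Hadamard's theorem their ratio is $e^{\kappa y^2}$, and $\kappa=0$ because the variances agree. Hence
\begin{equation}\label{modulus}
M_1(y)M_1(-y)=M_3(y)M_3(-y).
\end{equation}
Taking $y=i\xi$ proves the first assertion.

\emph{Step 2: symmetric laws.} Suppose that $X$ is symmetric and $\mu_1\ne\mu_3$. Sub-Gaussian laws are determined by their moments, so there is a first $n$ with $\Delta_n=\E Y^n-\E X^n\ne0$. The even cumulants agree by \eqref{modulus}, so $n$ is odd. Let $\He_k$ denote the monic Hermite polynomials for the weight $\gamma$. At $y=\sqrt s\,\epsilon$ we have, as formal series in $\sqrt s$,
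\begin{align*}
Z_3-Z_1&=\sum_{k\ge n}\frac{\Delta_k}{k!}s^{k/2}\He_k(\epsilon),\\
Z_3\log Z_3-Z_1\log Z_1&=(Z_3-Z_1)(1+\log Z_1)+\tfrac12(Z_3-Z_1)^2+O(s^{n+1/2}).
\end{align*}
By Gaussian integration by parts, the first term on the right has expectation
$$\sum_{k\ge n}\frac{\Delta_k}{k!}s^k\,\E\big[(\partial_y^k\log Z_1)(\sqrt s\,\epsilon,s)\big].$$
Its term $k=n$ vanishes, because $\log Z_1$ is even in $y$. So the coefficient of $s^n$ in $\E[Z_3\log Z_3-Z_1\log Z_1]$ is $\Delta_n^2/(2\,n!)\ne0$. By \eqref{IZ}, this contradicts $I_{\mu_1}\equiv I_{\mu_3}$.

\emph{Step 3: finitely supported laws.} Let $X$ take finitely many values. By \eqref{modulus}, $\mu_3*\mu_4=\mu_1*\mu_2$, so $Y$ also takes finitely many values. By \eqref{mZ}, Lemma \ref{borel} applies to the meromorphic function $\Psi=\sum_je_j(\partial_yZ_j)^2/Z_j$.

Let $z$ be a zero of some $M_j$, so $z\ne0$. Take a loop that goes from $0$ to a small circle around $z$, follows the circle, and returns the same way. Then $\Theta$ is the integral over the circle. It decays exponentially as $s\to0$ along the ray through $z^2$, and it is holomorphic at $0$. So it vanishes identically. Summing over zeros, for every circle $\Gamma$ we obtain
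\begin{equation}\label{residue}
\int_\Gamma\Psi(y,s)e^{-y^2/(2s)}dy=0\qquad(0<|s|<s_1),
\end{equation}
provided that no $Z_j$ vanishes on $\Gamma\times\{|s|<s_1\}$.

We will translate $\Gamma$ vertically and use almost periodicity. Let $\omega(\tau)=(e^{i\tau x})_x$, where $x$ runs over the four supports, and let $\mathbb T$ be the closure of $\{\omega(\tau):\tau\in\R\}$. Each point of this compact group is a limit of $\omega(\tau_n)$ with $\tau_n\to+\infty$. For $\omega\in\mathbb T$ put
$$Z_j^\omega(y,s)=\sum_x\mu_j(x)\,\omega_x\,e^{yx-sx^2/2},
\qquad\mbox{so that}\quad Z_j^{\omega(\tau)}(y,s)=Z_j(y+i\tau,s).$$
We recall the classical splitting of a multiple zero under the heat equation. If $Z_j^\omega(\cdot,0)$ has a zero of order $k$ at $y_0$, then Taylor's formula and $\partial_sZ_j^\omega=-\frac12\partial_y^2Z_j^\omega$ show that $s^{-k/2}Z_j^\omega(y_0+\sqrt s\,\zeta,s)$ tends locally uniformly to a nonzero multiple of $\He_k(\zeta)$. This polynomial has simple roots. By Hurwitz's theorem:
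\begin{itemize}
\item[$(*)$] For fixed $\omega$ and small $s\ne0$, the zeros of $Z_j^\omega(\cdot,s)$ in a given bounded set are simple and at mutual distance at least $c\sqrt{|s|}$.
\end{itemize}

The function $M_1$ has a zero, since otherwise Hadamard's theorem would make $X$ constant. Fix a circle $\Gamma$ around this zero that avoids the zeros of all the $M_j$. For $\omega$ near $\omega(0)$ and $|s|<s_1$, with $s_1$ small, no $Z_j^\omega$ vanishes on $\Gamma$. By $(*)$ and the implicit function theorem, there is a nonempty open set $O\times S$ of such pairs, with $S$ a disc not containing $0$, on which the zeros of each $Z_j^\omega$ inside $\Gamma$ are simple. List the zeros of all four functions as $s\,x_l(\omega,s)$, the $l$th one belonging to $Z^\omega_{j(l)}$. The $x_l$ are continuous, and holomorphic in $s$. Applying \eqref{residue} to $\Gamma+i\tau$ and computing residues gives
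\begin{equation}\label{sum}
\sum_lc_l(\omega,s)\,e^{-i\tau x_l(\omega,s)}=0\qquad\mbox{if }\omega=\omega(\tau)\in O,\ s\in S,
\end{equation}
where $c_l=e_{j(l)}\,\partial_yZ^\omega_{j(l)}(sx_l,s)\,e^{-sx_l^2/2}$.

Consider the set $\Acal$ of indices at which $\Im x_l$ is largest. Near a point where its cardinality is smallest, this set is constant, so we shrink $O\times S$ to make it constant. Fix $l_0\in\Acal$. For $l\in\Acal$, the holomorphic function $x_l-x_{l_0}$ of $s$ is real. Hence it is a real constant $\sigma_l(\omega)$.

The indices $j(l)$, $l\in\Acal$, are distinct. Otherwise two distinct zeros of the same $Z_j^\omega$ would differ by a constant multiple of $s$. The zeros inside $\Gamma$ are the roots of a monic polynomial with coefficients holomorphic in $|s|<s_1$. Continuing the two roots along a path that avoids the zeros of the discriminant, we would have this relation for arbitrarily small $s$, contrary to $(*)$. In particular $|\Acal|\le4$.

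Fix $\omega_0=\omega(\tau_0)\in O$, and take $\tau_n\to+\infty$ with $\omega(\tau_n)\to\omega_0$. Along a subsequence, $e^{-i\tau_n\sigma_l(\omega(\tau_n))}$ converges to a number $\theta_l$ of modulus one for each $l\in\Acal$. Divide \eqref{sum} by $e^{-i\tau_nx_{l_0}}$. The terms outside $\Acal$ tend to zero, and we obtain
$$\sum_{l\in\Acal}\theta_lc_l(\omega_0,s)=0\qquad(s\in S).$$
Write $\sigma_l=\sigma_l(\omega_0)$ and consider
$$p(x,t)=\sqrt s\sum_{l\in\Acal}\theta_le_{j(l)}\sum_{x'}\mu_{j(l)}(x')\,e^{i\tau_0x'}e^{-s(x+\sigma_l-x')^2/2},
\qquad t=\frac1s .$$
It solves $\partial_tp=\frac12\partial_x^2p$. On the curve $x=x_{l_0}(\omega_0,1/t)$ each inner sum vanishes, and the last identity says that $\partial_xp$ vanishes there too. If $p$ vanished along this curve to a finite order $k\ge2$, then $\partial_x^2p$ would vanish to order exactly $k-2$ and $\partial_tp$ to order at least $k-1$, which is impossible. So $p\equiv0$. Distinct translates of a Gaussian are linearly independent, so the finite complex measure defining $p$ is zero. Its Fourier transform gives
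$$\sum_{l\in\Acal}\theta'_l\,e^{-i\sigma_l\xi}M_{j(l)}(i\xi)=0\qquad(\xi\in\R),$$
with constants $\theta_l'$ of modulus one.

By \eqref{modulus}, all terms in this sum have the same modulus, which is nonzero for small $\xi$. If at most four complex numbers of equal nonzero modulus sum to zero, then two of them have ratio $-1$ or $e^{\pm2\pi i/3}$. The same pair and the same ratio occur for uncountably many $\xi$. By analyticity, there are $j\ne j'$ with $M_j(i\xi)=c'e^{i\sigma\xi}M_{j'}(i\xi)$ for all $\xi$. Setting $\xi=0$ gives $c'=1$, and $\sigma=0$ because the laws are centered. So two of $X,-X,Y,-Y$ have the same law. Either $Y$ has the law of $X$ or of $-X$, or one of $X,Y$ is symmetric and Step 2 applies. This proves Theorem \ref{rigid}. \qed

\end{document}
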